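# Efficient inference in high-dimensional sparse heteroscedastic linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider inference for one coefficient of an $s$-sparse heteroscedastic linear model with $N$ observations and $n$ predictors. Wang and Loh attained the generalized least squares (GLS) variance when $s^2(\log n)^2=o(\sqrt N)$, assuming a known variance function, mutual incoherence, and a sparse inverse weighted Gram matrix. They asked whether this variance is efficient, and whether the variance function must be known. We address both questions without either structural assumption. Our main result lets the entire error distribution be an unknown smooth function of the mean response. Under the necessary condition $s\log n=o(\sqrt N)$, our estimator is asymptotically normal with at most the GLS variance, and it attains the smaller semiparametric bound when the mean response has a bounded density. For a general known variance function and normal errors, we attain the Jobson–Fuller variance when $s^2\log n=o(\sqrt N)$. This second threshold is also sharp: beyond it, there are variance functions for which GLS cannot be improved.

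## 1 Introduction

When the noise level in a regression varies with the signal, it can be used in two ways. It identifies the observations that deserve more weight, and it carries information of its own about the regression parameter. Weighted least squares makes only the first use. We study when the second is possible in high dimensions, and how much must be known about the noise.

**Problem setup.** We observe i.i.d. pairs $(X_i,y_i)\in\mathbb R^n\times\mathbb R$, $1\le i\le N$, with

$$y_i=X_i^T\beta^*+\varepsilon_i,\qquad \mathbb E(\varepsilon_i\mid X_i)=0,\qquad \mathbb E(\varepsilon_i^2\mid X_i)=W_i=g(X_i,\beta^*),$$

where $g>0$ and $\beta^*$ is $s$-sparse. The target is $\beta_j^*$. Dropping the index $i$ for a generic observation, put

$$\Sigma^*=\mathbb E(XX^T/W),\qquad \Theta^*=(\Sigma^*)^{-1}.$$

We call $\Theta^*_{jj}$ the GLS variance. In fixed dimension, Carroll [5] attained it with a nonparametric variance estimate. Jobson and Fuller [11] improved on it for normal errors and parametric $g$.

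In high dimensions, Wang and Loh [23, Theorem 3] constructed an estimator with limiting law $N(0,\Theta^*_{jj})$. They assume that $g$ is known, the errors are normal, the design is incoherent, and the rows of $\Theta^*$ are sparse with $\ell_1$-norm at most $M$. Their sample size conditions include $N\gtrsim s^5$ and $Ms^2(\log n)^2=o(\sqrt N)$.

**Our contributions.** We take up two questions left open in [23, Section 5].

(a) *Is the GLS variance efficient when $g$ is known?* The answer depends on the sparsity. Theorem 1 attains the GLS variance when $s\log n=o(\sqrt N)$, and the Jobson–Fuller variance when $s^2\log n=o(\sqrt N)$. Theorem 4 shows that neither condition can be weakened over the class of variance functions in [23].

(b) *Can we dispense with knowledge of $g$?* We can when the noise depends on $X$ through the mean response. Theorem 2, our main result, needs neither the variance function nor the shape of the error law. It goes below the GLS variance throughout the range $s\log n=o(\sqrt N)$. Theorem 3 gives the matching efficiency bound.

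None of the upper bounds requires incoherence, a beta-min condition, or sparsity of an inverse matrix.

**Related work.** One-step corrections of the Lasso were introduced in [10, 21, 24]. Their heteroscedasticity-robust versions [4, 13] adjust the standard errors of an unweighted estimator. Weighted procedures reach a GLS benchmark through support recovery [19, 22]. Recently, Zhou and Zhang [25] did so with a nonparametric conditional covariance depending on a fixed number of predictors, under $s=o(N^{1/3})$ and a beta-min condition. The efficiency theories of [9, 17] use a specified likelihood and a sparse direction of correction. We know of no earlier high-dimensional result that extracts information on $\beta^*$ from an unknown mean-dependent error law, or that identifies the threshold $s^2\log n\asymp\sqrt N$.

Several of our tools are borrowed. Minimizing a variance under an $\ell_\infty$ constraint is due to Javanmard and Montanari [10]; see also [1]. Theorem 1(i) is a direct adaptation of their method. Learning a score on a vanishing fraction of the data goes back to Bickel [2], and approximating it by moment functions to Newey [15]. Undersmoothing on separate subsamples appears in [16]. The form of our semiparametric information parallels that of fixed-dimensional index models [7, 14]. The lower bounds use sparse mixtures as in [8], and Theorem 4(b) is a known-variance version of the argument of Cai and Guo [3]. The main new ingredients are the correction in Step 5 of Algorithm 2 and the construction in Theorem 4(a).

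**Notation.** Limits are taken as $N\to\infty$, with $n\ge3$ and $s\ge1$. Unless stated otherwise, everything may depend on $N$ except the constants in the assumptions. The letters $c,C$ denote positive constants that may change between lines. We write $e_j$ for a coordinate vector and $\Phi$ for the standard normal distribution function. Unsubscripted norms are Euclidean or operator norms.

## 2 Inference with a known variance function

**Assumption 1.** We have $\|\beta^*\|_0\le s$. The vector $X$ is centered and $\sigma_x$-sub-Gaussian, and its covariance matrix has eigenvalues at least $c_{\min}>0$. Moreover, $0<L_1\le W\le L_2$ and $\mathbb E(\varepsilon^4\mid X)\le L$.

**Assumption 2.** One of the following holds.

(a) All first and second partial derivatives of $g(x,\beta)$ in $\beta$ are bounded by $L$.

(b) $g(x,\beta)=h(x^T\beta)$, where $L_1\le h\le L_2$ and $|h'|,|h''|\le L$.

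Part (a) is Assumption 4 of [23]. With $G=\nabla_\beta g(X,\beta^*)$, the information matrix under normal errors and its inverse are

$$\Sigma^{JF}=\Sigma^*+\mathbb E\frac{GG^T}{2W^2},\qquad \Theta^{JF}=(\Sigma^{JF})^{-1}.$$

Both of our algorithms use the following tuning, where $\kappa=1$ unless stated otherwise:

$$\rho=\frac{\kappa s\log n}{\sqrt N},\qquad D=\lceil\log(1/\rho)\rceil,\qquad m=\lfloor N/D\rfloor,\qquad \lambda=D\sqrt{\frac{\log n}{N}}.$$

We will always have $\rho\to0$, so $D\to\infty$ and $D\le\log N$. Split the sample into $\mathcal S_1,\mathcal S_2,\mathcal S_3$, each of size $m$, and a main sample $\mathcal S_0$ of size $N_0\sim N$. For an array $v$, write

$$\langle v\rangle=\frac1{N_0}\sum_{i\in\mathcal S_0}v_i,\qquad |v|_k=\langle|v|^k\rangle^{1/k}.$$

Products of arrays are entrywise. The preliminary estimator is

$$\hat\beta\in\operatorname*{argmin}_\beta\ \frac1{2m}\sum_{i\in\mathcal S_1}(y_i-X_i^T\beta)^2+\lambda\|\beta\|_1 .$$

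Put $u_i=X_i^T\beta^*$ and $\hat u_i=X_i^T\hat\beta$. If a step of either algorithm is undefined or infeasible, it returns $(\hat\beta_j,1)$.

---

**Algorithm 1** One-step estimator with known $g$

1. For $i\in\mathcal S_0$, set $\widehat W_i=g(X_i,\hat\beta)$ and $\widehat G_i=\nabla_\beta g(X_i,\hat\beta)$.
2. Let $\widehat V$ be the value, and $a,b\in\mathbb R^{\mathcal S_0}$ a solution, of
$$\min\ \langle\widehat Wa^2+2\widehat W^2b^2\rangle\quad\text{subject to}\quad\|\langle aX+b\widehat G\rangle-e_j\|_\infty\le\mu,\quad\langle a^4+b^4\rangle\le D.$$
3. Return $\widehat V$ and
$$\tilde\beta_j=\hat\beta_j+\big\langle a(y-\hat u)+b\{(y-\hat u)^2-\widehat W\}\big\rangle .$$

---

**Theorem 1.** Let Assumption 1 hold, and consider any of the following cases.

(i) Assumption 2 holds and $s\log n=o(\sqrt N)$. Add the constraint $b=0$, and take $\mu=\lambda$ and $\theta=\Theta^*e_j$.

(ii) The errors are conditionally normal, Assumption 2(a) holds, and $s^2\log n=o(\sqrt N)$. Take $\kappa=s$, $\mu=Ds\lambda$ and $\theta=\Theta^{JF}e_j$.

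(iii) The errors are conditionally normal, Assumption 2(b) holds, and $s\log n=o(\sqrt N)$. Take $\mu=\lambda$ and $\theta=\Theta^{JF}e_j$.

Then

$$\frac{\sqrt N(\tilde\beta_j-\beta_j^*)}{\widehat V^{1/2}}\xrightarrow{d}N(0,1)\qquad\text{and}\qquad\widehat V\le\Theta^*_{jj}+o_{\mathbb P}(1).\tag{1}$$

In case (ii), suppose further that $\mathbb E(\theta^TG)^4\le L$. Then in every case $\widehat V\le\theta_j+o_{\mathbb P}(1)$, with equality if $\mu\|\theta\|_1\to0$.

We prove Theorem 1 in Section 6.1.

**Remark 1.** For constant $L_1,L_2$, case (i) recovers the limit law of [23, Theorem 3], since the assumptions there give $\mu\|\theta\|_1\le M(\log n)^{3/2}/\sqrt N\to0$. Case (ii) covers the whole sparsity range of that theorem, and $\Theta^{JF}_{jj}<\Theta^*_{jj}$ unless $G^T\Theta^*e_j=0$ almost surely. Its moment condition holds if $\|\theta\|_1$ is bounded or $G$ is a sub-Gaussian vector.

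## 3 Inference with an unknown error distribution

We now let the noise depend on the mean response in an unspecified way.

**Assumption 3.** We have $\|\beta^*\|_2\le L$. The law of $y$ given $X$ is $P_u$, where $u=X^T\beta^*$ and the unknown family $(P_t)_{t\in\mathbb R}$ satisfies the following.

(a) $P_t$ has mean $t$, variance $h(t)\in[L_1,L_2]$, and fourth central moment at most $L$.

(b) For every $F\in C_b^2(\mathbb R)$, the map $t\mapsto P_tF=\int F\,dP_t$ has two derivatives, both bounded by $L\|F\|_{C^2}$.

(c) The family is dominated and differentiable in quadratic mean, with score $\ell_t$ and information $J(t)=P_t\ell_t^2\le L$.

**Assumption 4.** The family $(P_t)$ does not depend on $N$, and $u$ has a density bounded by $L$.

An example is $y=u+\sqrt{h(u)}\,\xi$, where $h$ is as in Assumption 2(b) and $\xi$ is standardized, independent of $X$, and has a finite fourth moment and finite Fisher information for location and scale. Assumption 3 also lets the shape of the errors change with $u$.

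Parts (a) and (c) give $\frac d{dt}P_tF=P_t(F\ell_t)$ for $F$ of at most linear growth. In particular, $J\ge1/h$. Define

$$\Sigma^{\rm eff}=\Sigma^*+\mathbb E\Big[\Big(J(u)-\frac1{h(u)}\Big)\operatorname{Cov}(X\mid u)\Big],\qquad\Theta^{\rm eff}=(\Sigma^{\rm eff})^{-1}.$$

Fix a sequence $(\omega_k)$ that is dense in $(0,\infty)$ and satisfies $\omega_k\le k$. Let

$$\phi(y)=(y,\cos\omega_1y,\sin\omega_1y,\dots,\cos\omega_Dy,\sin\omega_Dy)^T.$$

Partition $\mathbb R$ into bins $B=[t_B,t_B+\eta)$ of width $\eta=\rho^{1/8}N^{-1/4}$, and put $B^r=\{i\in\mathcal S_r:\hat u_i\in B\}$. Call $B$ *populated* if $|B^0|\ge2N^{-1/3}N_0$. Call it *regular* if, in addition, the empirical variance of $\hat u$ on each of $B^0,B^2,B^3$ is at least $\eta^2/D$.

On a regular bin, the least squares slope of $F(y)$ on $\hat u$ is

$$\Lambda_B^rF=\sum_{l\in B^r}z_lF(y_l),\qquad z_l=\frac{\hat u_l-\bar u}{\sum_{i\in B^r}(\hat u_i-\bar u)^2},$$

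where $\bar u$ is the average of $\hat u$ over $B^r$. We regard a quantity indexed by bins as an array, by giving observation $i$ the value on the bin containing $\hat u_i$.

---

**Algorithm 2** One-step estimator with unknown error distribution

1. On populated bins, let $\widehat\Gamma_B$ be the empirical covariance matrix of $\phi(y_l)$, $l\in B^2$, and set $\hat h_B=(\widehat\Gamma_B)_{11}$. Elsewhere set $\hat h_B=1$.
2. On regular bins, let $\hat d_B$ be $\Lambda_B^2\phi$ with its first entry replaced by $1$. Let $\hat v_B$ be the value, and $\alpha_B$ a solution, of
$$\min\ \alpha^T\widehat\Gamma_B\alpha\quad\text{subject to}\quad\alpha^T\hat d_B=1,\quad\|\alpha\|_2\le D.$$
Elsewhere set $\hat v_B=\hat h_B$ and $\alpha_B=e_1$. Put $\psi_B=\alpha_B^T\phi$.
3. For $w\in\mathbb R^{\mathcal S_0}$, let $Qw$ be the residual from regressing $w$ on $(1,\hat u)$ within each regular bin, and zero on other bins. Put $\Pi w=w-Qw$.
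4. Let $\widehat V$ be the value, and $w$ a solution, of
$$\min\ \langle\hat h(\Pi w)^2+\hat v(Qw)^2\rangle\quad\text{subject to}\quad\|\langle wX\rangle-e_j\|_\infty\le\lambda,\quad\langle w^4\rangle\le D.$$
5. Set $\gamma_B=\Lambda_B^3y$ and $\tau_B=\Lambda_B^3\psi_B$ on regular bins, and $\gamma_B=\tau_B=1$ elsewhere. Return $\widehat V$ and
$$\tilde\beta_j=\hat\beta_j+\langle w(y-\hat u)\rangle+\big\langle(Qw)\{\gamma\,\psi(y)-\tau y\}\big\rangle.$$

---

All of these programs are convex. To understand Step 5, note that within a bin the conditional means of $y$ and $\psi_B(y)$ are nearly affine in the true index $u$. Regressing on $\hat u$ distorts both slopes, but by the same factor. That factor cancels in $\gamma\psi(y)-\tau y$. The last term can therefore reduce the variance while adding only a second-order bias.

**Theorem 2.** Let Assumptions 1 and 3 hold, and let $s\log n=o(\sqrt N)$.

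(a) The output of Algorithm 2 satisfies (1).

(b) If Assumption 4 also holds, then $\widehat V\le\Theta^{\rm eff}_{jj}+o_{\mathbb P}(1)$.

We prove Theorem 2 in Section 6.2.

**Remark 2.** Since (1) holds along arbitrary sequences of distributions, the intervals $\tilde\beta_j\pm\Phi^{-1}(1-\alpha/2)(\widehat V/N)^{1/2}$ are uniformly asymptotically valid.

To see the gain, take $X\sim N(0,I_n)$ and $\beta_j^*=0$. Then $\Theta^*_{jj}=1/\mathbb E[1/h(u)]$, whereas $\Theta^{\rm eff}_{jj}=1/\mathbb EJ(u)$. The latter is the Cramér–Rao bound when the error law and all other coefficients are known. For normal errors, $J=1/h+\frac12(h'/h)^2$, so every nonconstant $h$ gives a strict gain.

**Remark 3.** If no bin is declared regular, then $Q=0$. The proof of part (a) then uses only Assumption 1, $\|\beta^*\|_2\le L$, and $W=h(u)$ with $h$ Hölder continuous of any fixed order. This gives a high-dimensional form of Carroll's theorem [5].

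## 4 Lower bounds

Call a pair of statistics $(\check\beta_j,\check V)$ *valid* in a model if $\sqrt N(\check\beta_j-\beta_j^*)/\check V^{1/2}\xrightarrow{d}N(0,1)$ along every sequence of distributions that satisfies the assumptions of the model with some constants. Call $v_N$ a *variance bound* at a sequence $\mathbb P_0$ if there is no valid pair and constant $c>0$ with $\mathbb P_0(\check V\le v_N-c)\to1$.

**Theorem 3.**

(a) In Theorem 1(ii) or (iii), let $\theta=\Theta^{JF}e_j$ satisfy $\mathbb E(\theta^TG)^4\le L$ and

$$|\operatorname{supp}\theta\cup\operatorname{supp}\beta^*|\le s.\tag{2}$$

Then $\Theta^{JF}_{jj}$ is a variance bound.

(b) In Theorem 2(b), let $\theta=\Theta^{\rm eff}e_j$ satisfy (2), and let $t\mapsto\mathbb E(\theta^TX\mid u=t)$ be $L$-Lipschitz. Then $\Theta^{\rm eff}_{jj}$ is a variance bound in the model given by Assumptions 1 and 3.

Some condition like (2) is needed even under homoscedasticity [20]. The next result shows that both sparsity thresholds are sharp.

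**Theorem 4.** Let $j=1$, $s\to\infty$ and $n\ge s^{2+c_0}$ for a constant $c_0>0$. Let the errors be conditionally normal.

(a) Fix $g_0:\mathbb R^2\to[L_1,L_2]$ with two bounded derivatives in its second argument. Consider the model with $X\sim N(0,I_n)$, $s$-sparse $\beta^*$, and

$$g(x,\beta)=g_0\big(x_1,\ \beta_1-\sin^2(\beta_2+\dots+\beta_n)\big).$$

If $\liminf s^2\log n/\sqrt N>0$, then $\Theta^*_{11}$ is a variance bound at $\beta^*=0$.

(b) Consider the model with $g\equiv1$, $s$-sparse $\beta^*$ of bounded norm, and centered Gaussian designs whose covariance eigenvalues lie in $[1/2,2]$. If $\liminf s\log n/\sqrt N>0$, then every valid pair has $\check V\to\infty$ in probability along some sequence in the model.

We prove Theorems 3 and 4 in Sections 6.3 and 6.4.

**Remark 4.** The function in Theorem 4(a) satisfies Assumption 2(a). At $\beta^*=0$ both information matrices are diagonal, and with $Z\sim N(0,1)$,

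$$\frac1{\Theta^{JF}_{11}}=\frac1{\Theta^*_{11}}+\frac12\,\mathbb E\{\partial_2\log g_0(Z,0)\}^2.$$

Thus the optimal variance is $\Theta^{JF}_{11}$ when $s^2\log n=o(\sqrt N)$. It jumps to $\Theta^*_{11}$ when $s^2\log n\gtrsim\sqrt N$ and $s\log n=o(\sqrt N)$. The ratio of the two can be arbitrarily large. Undetectable coefficients act here like the local misspecification of the variance studied by Carroll and Ruppert [6].

## 5 Discussion

When the noise depends on the mean response, its information is available throughout the range in which root-$N$ inference is possible, even if its law is unknown. For a general variance function, that information can be lost at sparsity $N^{1/4}/\sqrt{\log n}$, even if the function is known.

Three limitations remain. The tuning uses an upper bound on $s$, as it does in [23]. The sample splitting is designed for asymptotic analysis, and we make no claim about small samples. Finally, Theorem 2 does not cover an unknown variance that depends arbitrarily on all $n$ predictors.

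## 6 Proofs of main results

Write $Z=\widetilde O(x)$ if $Z=O_{\mathbb P}(D^Cx)$. Call $Z$ *negligible* if $Z=O_{\mathbb P}(\rho^c)$ for some $c>0$. A negligible quantity stays negligible after multiplication by $D^C$. Since $\rho\ge N^{-1/2}$, negative powers of $N$ are negligible.

Put $\delta=\beta^*-\hat\beta$ and $\Delta_i=u_i-\hat u_i=X_i^T\delta$. All lemmas are proved in Appendix A.

**Lemma 1.** Let $(\xi_i,Z_i)\in\mathbb R\times\mathbb R^n$ be i.i.d., where $\mathbb E\xi^4\le C$ and the coordinates of $Z$ have bounded sub-Gaussian norms. For $m\le N'\le N$,

$$\Big\|\frac1{N'}\sum_{i\le N'}\xi_iZ_i-\mathbb E\xi Z\Big\|_\infty=O_{\mathbb P}\Big(\sqrt{\frac{\log n}{N'}}\Big).$$

**Lemma 2.** We have $\|\delta\|_1=O_{\mathbb P}(s\lambda)$ and $\|\delta\|_2=O_{\mathbb P}(\sqrt s\lambda)$. For fixed $k$, the empirical $L^k$ norm of $\Delta$ on each of $\mathcal S_0,\mathcal S_2,\mathcal S_3$ is $O_{\mathbb P}(\sqrt s\lambda)$.

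### 6.1 Proof of Theorem 1

*Feasibility.* Since $\Sigma^{JF}\succeq\Sigma^*\succeq cI_n$ and their diagonal entries are bounded, we have $\|\theta\|_2\le C$ and $\theta_j\ge c$.

Take first $a^\circ=X^T\Theta^*e_j/W$ and $b^\circ=0$. Then $\mathbb Ea^\circ X=e_j$, so by Lemma 1 these weights are feasible with probability tending to one. By Assumption 2 and Lemma 2, $|\widehat W-W|_4$ is negligible. Their objective is therefore $\Theta^*_{jj}+o_{\mathbb P}(1)$.

For the sharper bound in (ii) and (iii), take

$$a^\circ=\frac{\theta^TX}W,\qquad b^\circ=\frac{\theta^TG}{2W^2}.\tag{3}$$

These have bounded fourth moments, and

$$\mathbb E(a^\circ X+b^\circ G)=e_j,\qquad\mathbb E\{W(a^\circ)^2+2W^2(b^\circ)^2\}=\theta_j.$$

Lemma 1 gives $\|\langle a^\circ X+b^\circ G\rangle-e_j\|_\infty=o_{\mathbb P}(\lambda)$. In case (ii),

$$\|\langle b^\circ(\widehat G-G)\rangle\|_\infty\le L|b^\circ|_1\|\delta\|_1=o_{\mathbb P}(\mu).$$

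In case (iii), add $b^\circ\{h'(u)-h'(\hat u)\}$ to $a^\circ$. This compensates exactly for replacing $G$ by $\widehat G$, and the added array has negligible $|\cdot|_4$ norm. In both cases we obtain feasible weights, and $\widehat V\le\theta_j+o_{\mathbb P}(1)$.

*Normality.* With $R=W-\widehat W-\widehat G^T\delta$, we have

$$\tilde\beta_j-\beta_j^*=\langle a\varepsilon+b(\varepsilon^2-W)\rangle+(\langle aX+b\widehat G\rangle-e_j)^T\delta+\langle b(R+\Delta^2)\rangle+2\langle b\Delta\varepsilon\rangle.$$

The second term is bounded by $\mu\|\delta\|_1=\widetilde O(\rho/\sqrt N)$. The third vanishes in case (i). It is $\widetilde O(\rho/\sqrt N)$ in the other cases, because $|R_i|\le L\|\delta\|_1^2$ in (ii) and $|R_i|\le L\Delta_i^2$ in (iii).

Condition on $\mathcal S_1$ and all predictors. The fourth term is centered with variance at most $C|b|_4^2|\Delta|_4^2/N_0=o_{\mathbb P}(1/N)$. The first is an average of independent centered variables and has variance $V/N_0$, where

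$$V=\langle Wa^2+2W^2b^2\rangle=\widehat V+o_{\mathbb P}(1).$$

The $j$th constraint gives $1-\mu\le|a|_2|e_j^TX|_2+|b|_2|e_j^T\widehat G|_2$, so $V\ge c$ with probability tending to one. The fourth-moment Lyapunov ratio is then $O(D/N)$. This proves (1).

*Equality.* Suppose that $\mu\|\theta\|_1\to0$. The constraints give $\langle a\theta^TX+b\theta^T\widehat G\rangle\ge\theta_j-o(1)$. The norm $|\theta^T(\widehat G-G)|_2$ is at most $L\|\theta\|_1\|\delta\|_1$ in (ii) and $L|\theta^TX|_4|\Delta|_4$ in (iii). Both are $o_{\mathbb P}(1)$, and $|b|_2=O_{\mathbb P}(1)$, so we may replace $\widehat G$ by $G$. Cauchy–Schwarz now yields $\theta_j^2\le V\theta_j+o_{\mathbb P}(1)$. ∎

### 6.2 Proof of Theorem 2

We expand the estimator, prove normality, and then bound its variance. By Lemma 2 and the choice of $\eta$,

$$\sqrt N\eta^2=\rho^{1/4},\qquad\eta\ge N^{-5/16},\qquad|\Delta/\eta|_k=\widetilde O(\rho^{3/8}).\tag{4}$$

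The last bound also holds on $\mathcal S_2$ and $\mathcal S_3$.

**Lemma 3.** The following hold with probability tending to one.

(a) The values $u_i,\hat u_i$ with $i\notin\mathcal S_1$ occupy $O(N^{5/16}\log N)$ bins. Unpopulated bins contain a fraction $O(N^{-1/48}\log N)$ of $\mathcal S_0$.

(b) For populated $B$ and $r=2,3$, the ratio of $|B^r|/m$ to $|B^0|/N_0$ lies in $[1/2,2]$.

(c) For regular $B$ and $r=2,3$,

$$|z_l|\le\frac D{\eta|B^r|},\qquad\sum_{l\in B^r}z_l^2\le\frac D{\eta^2|B^r|}\le CD^2N^{-1/24}.$$

(d) For all $v$ and $k\ge1$, we have $|\Pi v|_k+|Qv|_k\le CD|v|_k$.

We work on this event, which depends only on $\mathcal S_1$ and the predictors. Suppose $Z_B$ is the average of $Y_l$ over $B^r$ on populated bins and is zero elsewhere. Part (b) and Jensen's inequality give

$$|Z|_k^k\le\frac2m\sum_{l\in\mathcal S_r}|Y_l|^k.\tag{5}$$

Let $\Gamma(t)=\operatorname{Cov}_{P_t}(\phi)$ and $d(t)=\frac d{dt}P_t\phi=P_t(\phi\ell_t)$. The first entry of $d(t)$ is $1$. By Cauchy–Schwarz,

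$$x^T\Gamma(t)x\ge\{x^Td(t)\}^2/J(t)\qquad\text{for all }x.\tag{6}$$

Let $1_{\rm pop}$ and $1_{\rm reg}$ indicate populated and regular bins.

**Lemma 4.** The arrays $1_{\rm pop}\|\widehat\Gamma-\Gamma(u)\|$ and $\hat h-h(u)$ have negligible $|\cdot|_2$ norms. The arrays $1_{\rm reg}\|\hat d-d(u)\|$, $\gamma-1$ and $\tau-1$ have negligible $|\cdot|_4$ norms.

**Lemma 5.** Suppose that Assumption 4 also holds.

(a) $\langle1-1_{\rm reg}\rangle=o_{\mathbb P}(1)$.

(b) $|\hat v-1/J(u)|_2=o_{\mathbb P}(1)$.

(c) If $\zeta$ is a function of $X$ with $\mathbb E(\zeta\mid u)=0$ and $\mathbb E\zeta^8\le C$, then $|1_{\rm reg}\Pi\zeta|_4$ is negligible.

#### 6.2.1 Step 1: expansion

By Lemma 1, the weights $X^T\Theta^*e_j/h(u)$ are feasible in Step 4 with probability tending to one. Let $w$ be the solution, and put $p=\Pi w$ and $q=Qw$. Then $|p|_4+|q|_4\le D^C$. The weights and the functions $\psi_B$ are measurable with respect to the $\sigma$-field $\mathcal F$ generated by all predictors and the responses in $\mathcal S_1\cup\mathcal S_2$.

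Let $M_B(t)=P_t\psi_B$ and $\dot M_B=M_B'(t_B)$. For $\hat u_i\in B$, define

$$\xi_i=\psi_B(y_i)-M_B(u_i),\qquad R_i=M_B(u_i)-M_B(t_B)-\dot M_B(u_i-t_B).$$

Assumption 3 and $\|\alpha_B\|\le D$ imply

$$|\dot M_B|\le D^C,\qquad|R_i|\le D^C(\eta^2+\Delta_i^2),\qquad\mathbb E(\xi_i^4\mid\mathcal F)\le D^C\quad(i\in\mathcal S_0\cup\mathcal S_3).$$

Within each bin, $q$ is orthogonal to $1$ and $\hat u$. Hence

$$\langle q(\gamma\psi(y)-\tau y)\rangle=\langle q(\gamma\xi-\tau\varepsilon)\rangle+\langle q\gamma R\rangle-\langle q\Delta(\tau-\gamma\dot M)\rangle.\tag{7}$$

The second term on the right is bounded by $|q|_4|\gamma|_4|R|_2=\widetilde O(\eta^2)$.

For the third term, $\sum_lz_l=0$ gives the following identity on regular bins:

$$\tau_B-\gamma_B\dot M_B=\underbrace{\sum_{l\in B^3}z_lR_l}_{A_B}+\underbrace{\sum_{l\in B^3}z_l(\xi_l-\dot M_B\varepsilon_l)}_{\nu_B}.$$

No term linear in $\Delta_l$ remains. Set $A_B=\nu_B=0$ on other bins. Lemma 3(c), (4) and (5) give $|A|_2=\widetilde O(\eta)$. Therefore

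$$|\langle q\Delta A\rangle|\le|q|_4|\Delta|_4|A|_2=\widetilde O(\eta^2).$$

Given $\mathcal F$, the $\nu_B$ are independent and centered, with variances at most $D^C/(\eta^2|B^0|)$. Thus

$$\operatorname{Var}(\langle q\Delta\nu\rangle\mid\mathcal F)\le\frac{D^C}{N_0^2\eta^2}\sum_{B\text{ regular}}\frac{(\sum_{i\in B^0}q_i\Delta_i)^2}{|B^0|}\le\frac{D^C}{N_0}|q|_4^2\,|\Delta/\eta|_4^2=o_{\mathbb P}(1/N).$$

By (4), the last two terms of (7) are $o_{\mathbb P}(N^{-1/2})$.

Now replace $\gamma$ and $\tau$ by $1$ in the first term. Given $\mathcal F$ and $\mathcal S_3$, the resulting error is centered, with variance at most

$$D^CN_0^{-1}(|\gamma-1|_4^2+|\tau-1|_4^2)=o_{\mathbb P}(1/N).$$

Finally, $|(\langle wX\rangle-e_j)^T\delta|\le\lambda\|\delta\|_1=\widetilde O(\rho/\sqrt N)$. We conclude that

$$\tilde\beta_j-\beta_j^*=\langle p\varepsilon+q\xi\rangle+o_{\mathbb P}(N^{-1/2}).\tag{8}$$

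#### 6.2.2 Step 2: normality

Given $\mathcal F$, the leading term of (8) is an average of independent centered variables. Its variance is $V/N_0$, where

$$V=\langle(pe_1+q\alpha)^T\Gamma(u)(pe_1+q\alpha)\rangle.$$

Replace $\Gamma(u)$ by $\widehat\Gamma$ on populated bins. On other bins $q=0$, and we replace $h(u)$ by $\hat h$. Lemma 4 shows that the change in $V$ is negligible. The cross terms then vanish, since $p$ and $q$ are orthogonal within each bin. Hence $V=\widehat V+o_{\mathbb P}(1)$.

On regular bins, $(pe_1+q\alpha)^Td(u)=w+q\alpha^T(d(u)-\hat d)$. On other bins this quantity equals $w$. By (6) and Lemma 4,

$$\sqrt{LV}\ge|w|_2-o_{\mathbb P}(1)\ge\frac{1-\lambda}{|e_j^TX|_2}-o_{\mathbb P}(1).$$

So $V\ge c$ with probability tending to one. The fourth-moment Lyapunov ratio is $\widetilde O(1/N)$, which gives the normal limit in (1).

#### 6.2.3 Conclusion of proof

The vector $e_1$ is feasible in Step 2 of Algorithm 2, so $0\le\hat v\le\hat h$. By orthogonality within bins, the objective in Step 4 equals

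$$\langle\hat vw^2\rangle+\langle(\hat h-\hat v)(\Pi w)^2\rangle,\tag{9}$$

which is at most $\langle\hat hw^2\rangle$. At $w=X^T\Theta^*e_j/h(u)$, this upper bound is $\Theta^*_{jj}+o_{\mathbb P}(1)$. Part (a) follows.

For part (b), let $\theta=\Theta^{\rm eff}e_j$, $T=\theta^TX$ and $\bar T=\mathbb E(T\mid u)$. Define

$$w^\circ=\bar w+\zeta,\qquad\bar w=\bar T/h(u),\qquad\zeta=J(u)(T-\bar T).$$

Each fixed moment of these variables is bounded. The definition of $\Sigma^{\rm eff}$ gives

$$\mathbb Ew^\circ X=\Sigma^{\rm eff}\theta=e_j,\qquad\mathbb E\{\bar T^2/h(u)+J(u)(T-\bar T)^2\}=\theta_j.\tag{10}$$

By Lemma 1, $w^\circ$ is feasible with probability tending to one.

The array $\hat h-\hat v$ is nonnegative, constant on bins, and zero outside regular bins. Since $\Pi$ is an orthogonal projection within each bin, Lemma 5(c) yields

$$\langle(\hat h-\hat v)(\Pi w^\circ)^2\rangle^{1/2}\le\langle(\hat h-\hat v)\bar w^2\rangle^{1/2}+o_{\mathbb P}(1).$$

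Insert this in (9), and apply Lemma 4, Lemma 5(b) and Chebyshev's inequality:

$$\widehat V\le\mathbb E\Big[\frac{(\bar w+\zeta)^2}{J(u)}+\Big(h(u)-\frac1{J(u)}\Big)\bar w^2\Big]+o_{\mathbb P}(1).$$

Since $\mathbb E(\zeta\mid u)=0$, the expectation equals $\theta_j$ by (10). ∎

### 6.3 Proof of Theorem 3

**Lemma 6.** Suppose that $\sqrt N(\check\beta_j-\beta^*_j)/\check V^{1/2}$ is asymptotically standard normal under both $\mathbb P_0$ and $\mathbb P_1$, and that $\beta^*_j$ is larger under $\mathbb P_1$ by $(t+o(1))/\sqrt N$, where $t>0$. Suppose also that $\mathbb P_1$ is within $o(1)$ in total variation of a law $\mathbb P_1'$ satisfying, under $\mathbb P_0$,

$$\log\frac{d\mathbb P_1'}{d\mathbb P_0}\xrightarrow{d}N(-\sigma^2/2,\sigma^2),\qquad\sigma>0.\tag{11}$$

If $\mathbb P_0(\check V\le v)\to1$ for a constant $v$, then $v\ge t^2/\sigma^2$.

We use Le Cam's criterion [12]. For product measures, (11) holds if the one-observation densities satisfy

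$$\int\Big\{\sqrt N(\sqrt{f_1}-\sqrt{f_0})-\tfrac12S\sqrt{f_0}\Big\}^2\to0,\tag{12}$$

where, under $f_0$, the score $S$ is centered, $S^2$ is uniformly integrable, and $\mathbb ES^2\to\sigma^2$.

In both parts we pass to subsequences on which $\theta_j$ and $\mathbb ES^2$ converge. The alternative has regression vector $\beta^*+\theta/\sqrt N$, which is $s$-sparse by (2). Put $T=\theta^TX$.

*Part (a).* The conditional mean moves by $T/\sqrt N$. The conditional variance moves by $\theta^TG/\sqrt N$, up to an error $O(s/N)$ in case (ii) and $O(T^2/N)$ in case (iii). Both errors are $o(N^{-1/2})$ in $L^2$. Taylor expansion of the square root of the normal density gives (12) with $S=a^\circ\varepsilon+b^\circ(\varepsilon^2-W)$, where $a^\circ,b^\circ$ are as in (3). This score has variance $\theta_j$ and a bounded fourth moment. Apply Lemma 6 with $t=\sigma^2=\lim\theta_j$.

*Part (b).* Fix $\epsilon>0$. By the Lipschitz condition and the Arzelà–Ascoli theorem, there is a further subsequence and a fixed $k\in C_c^\infty(\mathbb R)$ with $\mathbb E\{\bar T-k(u)\}^2\le\epsilon$. Choose $\chi\in C_c^\infty(\mathbb R)$ with $|\chi(x)|\le|x|$ and $\chi(x)=x$ on a long interval around zero. Set

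$$\pi_t(y)=\frac{\chi(y-t)-P_t\chi(\cdot-t)}{P_t[(\cdot-t)\chi(\cdot-t)]}.$$

Then $P_t\pi_t=0$ and $P_t(y\pi_t)=1$. If the interval is long enough, Assumption 3(a) makes the denominator at least $L_1/2$ and gives $P_t\{\pi_t-(y-t)/h(t)\}^2\le\epsilon$ for all $t$.

For the alternative, use the family

$$d\widetilde P_v=\Big(1+\frac{k(v)\pi_t}{\sqrt N}\Big)dP_t,\qquad t=v-\frac{k(v)}{\sqrt N}.$$

For large $N$, this is a probability measure with mean $v$. By Assumption 3(b) and the product rule, $t\mapsto\pi_t$ has two bounded derivatives as a curve in $C_b^2$. Hence $(\widetilde P_v)$ satisfies Assumption 3 with adjusted constants.

At $v=u+T/\sqrt N$, we have $t=u+\{T-k(v)\}/\sqrt N$. Expanding the two factors gives (12) with

$$S=\{T-k(u)\}\ell_u(y)+k(u)\pi_u(y).$$

To justify the expansion along the sequence, note that the normalized quadratic-mean remainder of the fixed family $(P_t)$ is bounded, since $J\le L$, and tends to zero at every base point. The variables $u$ are tight with uniformly bounded densities, and $\mathbb ET^4\le C$. Dominated convergence and Cauchy–Schwarz therefore make the integrated remainder vanish. The same argument, applied to $P_u(\ell_u^21\{|\ell_u|>A\})$ as $A\to\infty$, gives uniform integrability of $S^2$.

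In $L^2$, the score is within $C\sqrt\epsilon$ of $(T-\bar T)\ell_u+\bar T\varepsilon/h(u)$. This variable has variance $\theta_j$ by (10), since $\mathbb E(T-\bar T\mid u)=0$ removes the cross term. Apply Lemma 6 and let $\epsilon\to0$. ∎

### 6.4 Proof of Theorem 4

Let $k=s-1$, and let $H,H'$ be independent uniform $k$-subsets of $\{2,\dots,n\}$. Comparison of hypergeometric and binomial exponential moments gives

$$1\le\mathbb Ee^{x|H\cap H'|}\le\exp\{k^2e^x/(n-1)\}\to1\qquad\text{if }0\le x\le c_1\log n,\tag{13}$$

where $c_1>0$ depends only on $c_0$. Write a generic predictor as $(X^{(1)},Z)$. Below, $t>0$ is a small constant.

*Part (a).* Let $\mathbb P_1$ be the mixture over $H$ of the models with

$$\beta_1=t/\sqrt N,\qquad\beta_{-1}=a1_H,\qquad ka=\arcsin(\sqrt t\,N^{-1/4}).$$

Each of them has the same conditional variance $W=g_0(X^{(1)},0)$ as the model $\beta^*=0$. Let $\mathbb P_1'$ be the sample law under $y\mid X\sim N(tX^{(1)}/\sqrt N,W)$. It satisfies (11) with $\sigma^2=t^2/\Theta^*_{11}$.

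Put $U=aZ^T1_H$ and $U'=aZ^T1_{H'}$. Given $H,H'$, these are jointly normal and independent of $W$, with variance $r^2=ka^2$ and covariance $b=a^2|H\cap H'|$. Gaussian integration gives

$$1+\chi^2(\mathbb P_1,\mathbb P_1')=\mathbb E_{H,H'}\big(\mathbb Ee^{UU'/W}\big)^N$$

and, for large $N$,

$$\mathbb E(e^{UU'/W}\mid W)=\{(1-b/W)^2-r^4/W^2\}^{-1/2}\le e^{C(b+r^4)}.$$

Since $a^2\le2t/(k^2\sqrt N)$, we have $Nr^4\le4t^2/k^2\to0$. The sparsity hypothesis gives $Na^2\le Ct\log n$. For small $t$, (13) shows that $\chi^2(\mathbb P_1,\mathbb P_1')\to0$.

Validity along every sequence implies validity under the mixture $\mathbb P_1$. Lemma 6 now gives the variance bound $t^2/\sigma^2=\Theta^*_{11}$.

*Part (b).* Take $r^2=ka^2=t/\sqrt N$ and $\sigma^2=(1-r^2)/(1-2r^2)$. Under $\mathbb Q$, let $(X^{(1)},y/\sigma,Z)$ be standard normal. Define two alternatives by changing only the covariances

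$$\operatorname{Cov}(Z,X^{(1)})=\pm a1_H,\qquad\operatorname{Cov}(Z,y/\sigma)=a1_H.$$

Gaussian conditioning shows that the error variance is $1$, the regression vector is supported on $\{1\}\cup H$, and $\beta_1=\mp\sigma r^2/(1-r^2)$. These laws belong to the model for large $N$.

Let $\mathbb P_\pm$ be the mixtures over $H$. For normal densities with covariances $I$, $I+E$ and $I+E'$, where $E,E'$ are small, we have $\int f_Ef_{E'}/f_0=\det(I-EE')^{-1/2}$. Thus

$$1+\chi^2(\mathbb P_\pm,\mathbb Q)=\mathbb E(1-2a^2|H\cap H'|)^{-N}\le\mathbb Ee^{4Na^2|H\cap H'|}.$$

Here $Na^2\le Ct\log n$, so both divergences vanish for small $t$.

Let $U_\pm$ be the studentized statistics centered at the two values of $\beta_1$. Both are asymptotically standard normal under $\mathbb Q$, so $\mathbb E_{\mathbb Q}\{\Phi(U_+)-\Phi(U_-)\}\to0$. But $U_+-U_-\ge2t/\check V^{1/2}$. Hence $\check V\to\infty$ in probability under $\mathbb Q$. The same then holds under $\mathbb P_+$, and so along some sequence of its components. ∎

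## A Proofs of lemmas

### A.1 Proof of Lemma 1

By symmetrization, the Rademacher maximal inequality and Cauchy–Schwarz, the expected norm is at most

$$\frac{C\sqrt{\log n}}{N'}\,(N'\mathbb E\xi^4)^{1/4}\Big(\mathbb E\max_k\sum_iZ_{ik}^4\Big)^{1/4}.$$

It suffices to bound the last expectation by $CN'$. Put $A=C\log(nN)$ and $Y_{ik}=\min(Z_{ik}^4,A^2)$. For $C$ large, $\mathbb E\sum_{i,k}(Z_{ik}^4-Y_{ik})\le1$. Since $Y_{ik}\le AZ_{ik}^2$, for small $c$ we have

$$\mathbb Ee^{cY_{ik}/A}\le1+\frac cA\mathbb E\big(Z_{ik}^4e^{cZ_{ik}^2}\big)\le e^{C/A}.$$

Jensen's inequality gives $\mathbb E\max_k\sum_iY_{ik}\le C(N'+A\log n)$. Finally, $\log n\le\rho\sqrt N$ implies $A\log n=o(m)$. ∎

### A.2 Proof of Lemma 2

Lemma 1 gives $\|m^{-1}\sum_{\mathcal S_1}\varepsilon_iX_i\|_\infty=O_{\mathbb P}(\lambda/\sqrt D)$, which is at most $\lambda/2$ with probability tending to one.

Let $S=\operatorname{supp}\beta^*$. Since $s\log n=o(m)$, the restricted eigenvalue theorem for sub-Gaussian designs [18] gives, with probability tending to one,

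$$\frac1m\sum_{i\in\mathcal S_1}(X_i^Tv)^2\ge c\|v\|_2^2\qquad\text{whenever }\|v_{S^c}\|_1\le3\|v_S\|_1.$$

On these events, optimality of $\hat\beta$ gives $m^{-1}\sum_{\mathcal S_1}(X_i^T\delta)^2\le\lambda(3\|\delta_S\|_1-\|\delta_{S^c}\|_1)$. Hence $\|\delta\|_2\le C\sqrt s\lambda$ and $\|\delta\|_1\le4\sqrt s\|\delta\|_2$. The last claim follows by conditioning on $\mathcal S_1$ and applying Markov's inequality. ∎

### A.3 Proof of Lemma 3

The norms of $\beta^*$ and $\hat\beta$ are bounded with probability tending to one. By sub-Gaussianity, all values in (a) then lie in $[-\log N,\log N]$ with probability tending to one. Part (a) follows from $\eta\ge N^{-5/16}$ and the definition of a populated bin.

Given $\mathcal S_1$, let $\pi_B=\mathbb P(\hat u\in B)$. Bernstein's inequality and a union bound give

$$\big||B^r|/|\mathcal S_r|-\pi_B\big|\le\tfrac14\max(\pi_B,N^{-1/3})$$

for $r=0,2,3$ and all bins meeting that interval. A populated bin must then have $\pi_B\ge N^{-1/3}$, which proves (b). Part (c) follows from regularity and $|B^r|\ge mN^{-1/3}$.

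On a regular bin, the entries of $\Pi$ are

$$\Pi_{il}=\frac1{|B^0|}+\frac{(\hat u_i-\bar u)(\hat u_l-\bar u)}{\sum_{B^0}(\hat u-\bar u)^2}.\tag{14}$$

They are bounded by $(1+D)/|B^0|$. On other bins $\Pi$ is the identity. This proves (d). ∎

### A.4 Proof of Lemma 4

Condition on $\mathcal S_1$ and all predictors. Put $Y_l=\phi(y_l)-P_{u_l}\phi$. These vectors are independent and centered, with fourth moments at most $D^C$. Write "avg" for an average over $B^r$.

*Slopes.* Expand $P_{u_l}\phi$ at $t_B$, and use $\sum z_l=0$ and $\sum z_l\hat u_l=1$. Lemma 3(c) gives

$$\|\Lambda_B^r\phi-d(t_B)\|\le\Big\|\sum_{B^r}z_lY_l\Big\|+D^C\operatorname{avg}\Big(\eta+\frac{|\Delta_l|+\Delta_l^2}\eta\Big).$$

The first term has fourth moment at most $D^C(\sum z_l^2)^2\le D^CN^{-1/12}$. The second has negligible $|\cdot|_4$ norm by (4) and (5). Also, $\|d(u_i)-d(t_B)\|\le D^C(\eta+|\Delta_i|)$. So $1_{\rm reg}\|\Lambda^r\phi-d(u)\|$ has negligible $|\cdot|_4$ norm for $r=2,3$.

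The claims for $\hat d$ and $\gamma$ follow because the first entry of $d$ is $1$. For $\tau$, use $\tau_B-1=\alpha_B^T(\Lambda_B^3\phi-\hat d_B)$.

*Covariances.* We first show that

$$\|\Gamma(t)-\Gamma(t')\|\le D^C|t-t'|^{1/3}.\tag{15}$$

Since $\|\Gamma\|\le D^C$, we may assume $0<|t-t'|<1$. Put $A=|t-t'|^{-1/3}$ and replace the first feature by $A\sin\{(y-t)/A\}$. This function differs from $y-t$ by at most $(y-t)^2/A$, so both covariance matrices change by at most $D^C/A$. By Assumption 3(b), the modified matrices differ by at most $D^CA^2|t-t'|$. This proves (15).

Now take $r=2$. The matrix $\widehat\Gamma_B$ is the empirical covariance of $Y_l+E_l$, where $E_l=P_{u_l}\phi-P_{t_B}\phi$ satisfies $\|E_l\|\le D^C(\eta+|\Delta_l|)$. Removing the $E_l$ changes it by at most

$$C\{\operatorname{avg}\|E_l\|^2\}^{1/2}\{\operatorname{avg}(\|Y_l\|^2+\|E_l\|^2)\}^{1/2}.$$

This has negligible $|\cdot|_2$ norm by Cauchy–Schwarz and (5). The empirical covariance of the $Y_l$ differs from $\operatorname{avg}\Gamma(u_l)$ by a matrix with second moment at most $D^C/|B^2|$. Finally, (15), (4) and (5) allow us to replace $\operatorname{avg}\Gamma(u_l)$ first by $\Gamma(t_B)$ and then by $\Gamma(u_i)$, with negligible error.

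This proves the claim for $\widehat\Gamma$. The claim for $\hat h$ follows, because $\hat h-h(u)$ is bounded on unpopulated bins and these contain a negligible fraction of $\mathcal S_0$. ∎

### A.5 Proof of Lemma 5

*Part (a).* Apply Bernstein's inequality to a grid of mesh $\eta/\sqrt D$ covering $[-\log N,\log N]$. By the density bound, with probability tending to one, every interval of length $6\eta/\sqrt D$ contains at most $C|\mathcal S_r|\eta/\sqrt D$ of the values $u_i$, $i\in\mathcal S_r$.

Suppose a populated bin fails the variance requirement in sample $r$. By Chebyshev's inequality, at least three quarters of its values $\hat u_i$ lie within $2\eta/\sqrt D$ of their mean. Therefore

$$|B^r|\le C|\mathcal S_r|\eta/\sqrt D+C\,\#\{i\in B^r:|\Delta_i|>\eta/\sqrt D\}.$$

Fix $A\ge1$ and sum over such bins meeting $[-A,A]$. By (4) and Lemma 3(b), they contain a fraction at most $CA/\sqrt D+o_{\mathbb P}(1)$ of $\mathcal S_0$. Bins outside $[-A,A]$ contain a fraction at most $\langle\hat u^2\rangle/A^2$. Use Lemma 3(a) for the unpopulated bins, and let $N\to\infty$ and then $A\to\infty$.

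*Part (b).* Let $v_k(t)$ be the minimum of $x^T\Gamma(t)x$ over vectors supported on the first $2k+1$ coordinates with $x^Td(t)=1$ and $\|x\|\le k$. This function does not depend on $N$.

By uniqueness of Fourier transforms, the constants and the functions $\cos\omega_ky$, $\sin\omega_ky$ span a dense subspace of $L^2(P_t)$. Approximating $\ell_t/J(t)$ and using (6), we get $v_k(t)\downarrow1/J(t)$ for every $t$. The variables $u$ are tight with uniformly bounded densities. Hence, for each $\epsilon>0$,

$$\lim_{k\to\infty}\sup_N\mathbb P\{v_k(u)>1/J(u)+\epsilon\}=0.\tag{16}$$

Fix $k$, let $i$ lie in a regular bin $B$, and let $x$ attain $v_k(u_i)$. If $D\ge2k$ and $\|\hat d_B-d(u_i)\|\le1/(2k)$, then $x/(x^T\hat d_B)$ is feasible in Step 2. By Lemma 4 and part (a), $\hat v\le v_k(u)+\epsilon$ outside a fraction $o_{\mathbb P}(1)$ of $\mathcal S_0$.

In the other direction, (6) gives

$$\hat v_B\ge\frac{(1-D\|\hat d_B-d(u_i)\|)_+^2}{J(u_i)}-D^2\|\widehat\Gamma_B-\Gamma(u_i)\|.$$

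Together with (16), these bounds show that $\langle1\{|\hat v-1/J(u)|>2\epsilon\}\rangle=o_{\mathbb P}(1)$. Convergence in $|\cdot|_2$ follows, since $1/J\le L_2$ and $0\le\hat v\le L_2+|\hat h-h(u)|$.

*Part (c).* Put $F_{B,k}(t)=1_B(t)\{(t-t_B)/\eta\}^k$ for $k=0,1$. By (14),

$$|1_{\rm reg}\Pi\zeta|_1\le CD\sum_{B,k}|\langle\zeta F_{B,k}(\hat u)\rangle|\le CD\sum_{B,k}|\langle\zeta F_{B,k}(u)\rangle|+CD\big\langle|\zeta|(\iota+|\Delta|/\eta)\big\rangle,$$

where $\iota_i$ indicates that $u_i$ and $\hat u_i$ lie in different bins.

Given the values $u_i$, the $\zeta_i$ are independent and centered. If these values occupy $K$ bins, the last sum over $B,k$ has conditional expectation at most $2\{K\langle\mathbb E(\zeta^2\mid u)\rangle/N_0\}^{1/2}$. This is negligible by Lemma 3(a).

If $\iota_i=1$, then either $|\Delta_i|>\rho^{1/8}\eta$, or $u_i$ is within $\rho^{1/8}\eta$ of a bin endpoint. The first event has negligible frequency by (4). The second has probability at most $CA\rho^{1/8}+C/A^2$ for every $A\ge1$, which is negligible for $A=\rho^{-1/16}$. By Cauchy–Schwarz, $|1_{\rm reg}\Pi\zeta|_1$ is negligible.

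Lemma 3(d) gives $|\Pi\zeta|_8=\widetilde O(1)$. The interpolation inequality $|v|_4\le|v|_1^{1/7}|v|_8^{6/7}$ finishes the proof. ∎

### A.6 Proof of Lemma 6

By (11) and Le Cam's first lemma, $\mathbb P_1'$ is contiguous to $\mathbb P_0$. Hence $\mathbb P_1(\check V\le v)\to1$.

Consider the test that rejects when $\check\beta_j$ exceeds the value of $\beta_j^*$ under $\mathbb P_0$. Its level tends to $1/2$. Its power under $\mathbb P_1$, and therefore under $\mathbb P_1'$, is at least $\Phi(t/\sqrt v)-o(1)$. By (11) and the Neyman–Pearson lemma, that power is at most $\Phi(\sigma)+o(1)$. Thus $t/\sqrt v\le\sigma$. ∎
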